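\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Ergodic Quasiperiodically Forced Systems $C^\infty$-Close to Every Hamiltonian Flow on a Closed Surface}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Invariant tori keep a weakly forced nonlinear oscillator far from ergodic when the forcing frequencies are Diophantine.
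We show that none of this structure need survive when the frequencies are only rationally independent.
Let $N\ge4$ and fix two frequencies with Diophantine ratio.
For a residual set of the other $N-2$ frequencies, every smooth autonomous Hamiltonian on a closed connected surface has quasiperiodic Hamiltonian perturbations, arbitrarily small in the $C^\infty$ topology, whose flow is ergodic.
These flows have a positive Lyapunov exponent almost everywhere, and they mix exponentially fast for almost every initial phase.
The result covers integrable systems with twist, so the residual set necessarily has measure zero.
The proof combines adiabatic capture into resonance with a finite-time criterion for mixing.
As an application, for the same frequencies, an arbitrarily $C^\infty$-small state-dependent Hamiltonian forcing of the undamped swing equation can make almost every solution lose synchronism, whatever the initial phase.
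\end{abstract}

\section{Introduction}

The ergodic partition divides the state space of a conservative system into the pieces that time-averages can tell apart, and plotting these averages is a practical way to find invariant sets \cite{MW}.
Susuki and Mezi\'c \cite{SM} carried this method over to quasiperiodically forced flows, assuming of the frequencies only that they are rationally independent.
For a forced swing equation they found concentric invariant rings, which they used to describe the stability region of a power grid.
KAM theory accounts for such rings when the forcing is weak and the frequency vector is Diophantine.
In that case a system with one degree of freedom and nonzero twist keeps invariant tori of codimension one, which separate the state space \cite{AKN,Yoccoz}.
What remains under rational independence alone?
Even if all the tori break, one might expect islands or other invariant sets of positive measure to persist under weak forcing.

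We prove that the ergodic partition can collapse to a single element.
Fix two frequencies with Diophantine ratio, and let at least two further frequencies belong to a certain residual set.
Then every autonomous Hamiltonian flow on a closed connected surface is a $C^\infty$ limit of ergodic forced Hamiltonian flows with this one frequency vector (Theorem~\ref{thm:main} and Corollary~\ref{cor:erg}).
The forced flows also mix exponentially for almost every initial phase.
For the swing equation, an arbitrarily weak state-dependent forcing can therefore reduce the stability region to a null set on every slice (Theorem~\ref{thm:swing}).

To our knowledge, ergodic $C^\infty$-small perturbations of integrable systems were known only in degenerate situations.
The constructions of Anosov and Katok \cite{AK,Katok} start from systems without twist.
Liouville frequencies have been used to produce unstable orbits \cite{Zharnitsky,FF}, and positive entropy can be created near an elliptic point \cite{BT}, but these results do not describe almost every orbit of a twist system.
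Exponential mixing is well understood under random forcing \cite{DKK,BCG,DD}.
Deterministic examples include a time-periodic Lipschitz flow on $\bbT^2$ \cite{ELM} and a smooth flow on $\bbT^3$ \cite{JZ}, and periodic repetition of a random protocol is studied over long finite times in \cite{DFO}.
The difficulty here is that a forcing which is small with all its derivatives cannot imitate noise for long enough to carry orbits across the level curves of the energy.

Our proof has two parts.
First we design a slow deterministic forcing under which all orbits, apart from a set of very small area, are captured for a while by resonance islands that rotate rigidly.
Inside such an island a much weaker control has an effect of order one, and this control is weak enough to be chosen at random.
This gives strong mixing at one finite time.
Second, we show that strong mixing at one time can be continued to all times by adding a random Fourier tail.

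Several ingredients come from earlier work.
Capture into resonance and separatrix crossing are classical \cite{AKN,Neishtadt}, and capture was proposed as a means of control in \cite{VM}.
Rigid islands are used to realize arbitrary dynamics in \cite{GT}.
The passage from the motion of pairs of points to mixing follows \cite{DKK,BCG}.
The induction on scales and the random variation of the forcing function are modeled on the theory of quasiperiodic Schr\"odinger operators \cite{GS,Chan}.

Section~\ref{sec:setup} gives the definitions and the main theorem.
Section~\ref{sec:crit} proves the finite-time criterion, and Section~\ref{sec:slow} constructs the slow forcing.
Section~\ref{sec:proof} combines them.
Examples are treated in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.
Two analytic lemmas are proved in the appendices.

\section{Set-Up and Definitions}
\label{sec:setup}

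\subsection{Quasiperiodically Forced Hamiltonian Flows}

Let $M$ be a closed connected surface with a smooth area form $\mu$ of total area one, and let $\bbT=\bbR/\bbZ$.
We fix a Riemannian metric with area form $\mu$ and put $\|f\|_s=\|(1-\Delta)^{s/2}f\|_{L^2}$.
Write $Y_H$ for the Hamiltonian vector field of $H$.
Given $H\in C^\infty(M\times\bbT^N)$ and $\Omega\in\bbR^N$, the system
\[
\frac{dx}{dt}=Y_{H(\cdot,\theta)}(x),\qquad \frac{d\theta}{dt}=\Omega
\]
defines a flow $S^t(x,\theta)=(\Phi^t_\theta(x),\theta+t\Omega)$ that preserves $d\mu\,d\theta$.

Throughout, $N\ge4$, and $\Omega'=(\Omega_1,\Omega_2)$ is fixed with $\Omega_1/\Omega_2$ Diophantine.
This means that for some $\gamma\ge1$ and $c>0$,
\begin{equation}
|t\Omega'-\bl|\ge c(1+|t|)^{-\gamma}\qquad(t\in\bbR,\ \bl\in\bbZ^2\setminus\{0\}).
\label{eq:dio}
\end{equation}
We write $\psi=(\theta_1,\theta_2)$.
The group $\cN=\{\bl\cdot\Omega':\bl\in\bbZ^2\}$ is dense in $\bbR$.
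For $\nu=\bl\cdot\Omega'$, the phase $\psi_\nu=\bl\cdot\psi$ turns at speed $\nu$.

\begin{definition}
The flow is \emph{exponentially mixing on slices} if there is $\lambda>0$ such that, for almost every $\theta$, there is $C_\theta$ with
\begin{equation}
|\langle f\circ\Phi^t_\theta,f'\rangle|\le C_\theta e^{-\lambda t}\|f\|_1\|f'\|_1,\qquad
\int_M\|D\Phi^t_\theta\|^{-1}d\mu\le C_\theta e^{-\lambda t}
\label{eq:mix}
\end{equation}
for all $t\ge0$ and all $f,f'\in H^1(M)$ of mean zero.
\end{definition}

\begin{theorem}
\label{thm:main}
Let $N\ge4$ and let $\Omega'$ satisfy \eqref{eq:dio}.
There is a dense $G_\delta$ set $\mathcal R\subset\bbR^{N-2}$ such that each $\Omega\in\{\Omega'\}\times\mathcal R$ is rationally independent and has the following property.
For every $H_0\in C^\infty(M)$, every integer $r$ and every $\delta>0$, there is $W\in C^\infty(M\times\bbT^N)$ with $\|W\|_{C^r}<\delta$ such that the flow of $H_0+W$ is exponentially mixing on slices.
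\end{theorem}

\begin{corollary}
\label{cor:erg}
The flows in Theorem~\ref{thm:main} have the following properties.
\begin{enumerate}
\item[(i)] They are ergodic, and every eigenfunction of the Koopman group depends on $\theta$ alone.
\item[(ii)] The top Lyapunov exponent is positive almost everywhere.
\item[(iii)] For continuous $f$, the averages $T^{-1}\int_0^Tf(S^t(\cdot,\theta))\,dt$ converge in $L^2(\mu)$ to $\iint f\,d\mu\,d\theta$, uniformly over all $\theta$.
\end{enumerate}
\end{corollary}
\begin{proof}
The functions $f(x)e^{2\pi ik\cdot\theta}$, with $f$ smooth of mean zero, span the orthogonal complement of $L^2(\bbT^N)$.
Their correlations tend to zero by \eqref{eq:mix} and dominated convergence, which gives (i).
The second bound in \eqref{eq:mix} and the Borel--Cantelli lemma give (ii).
In (iii), let $a_T(\theta)$ be the $L^2(\mu)$ norm of the error.
It is continuous, and $\int a_T\,d\theta\to0$ by (i).
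Moreover
$a_{T'}(\theta)\le\frac1{T'}\int_0^{T'}a_T(\theta+t\Omega)\,dt+CT/T'$.
Let $T'\to\infty$ and use the unique ergodicity of the linear flow.
\end{proof}

\subsection{Regular Families of Diffeomorphisms}

Embed $M$ in a Euclidean space, and use that space to measure $|x-y|$ and to subtract tangent vectors.
Vector fields $Y_1,\dots,Y_d$ \emph{interpolate} on $E\subset M$ if, for distinct $x,y\in E$ and any $a\in T_xM$, $a'\in T_yM$, some combination $\sum c_iY_i$ equals $a$ at $x$ and $a'$ at $y$, with
\[
|c|\le C\bigl(|a|+|a-a'|/|x-y|\bigr).
\]
By a Neumann series, this property persists under $C^1$-small changes of the fields.

Let $g_1,\dots,g_d$ be the monomials of degree at most three in the Euclidean coordinates, and put $g_z=\sum z_ig_i$.
The fields $Y_{g_i}$ interpolate on $M$.
Indeed, the $g_z$ realize every $2$-jet at one point, which handles nearby pairs, and every two $1$-jets at distinct points, which handles the other pairs.
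Compactness gives a uniform constant.
The same holds for the cubic monomials on a planar disc.

\begin{definition}
Let $B$ be the closed unit ball of $\bbR^d$.
A family $(\Psi_z)_{z\in B}$ of area-preserving diffeomorphisms of $M$ is \emph{regular} on $E$ if $(z,x)\mapsto\Psi_z(x)$ is bounded in $C^6$ and the fields $(\partial_{z_i}\Psi_z)\circ\Psi_z^{-1}$ interpolate on $\Psi_z(E)$, uniformly in $z$.
\end{definition}

For $F\in L^2(M\times M)$ we write $F\circ\Psi$ for $F(\Psi x,\Psi y)$, and we set
\[
\osc(F,E)=\inf_{f\in L^2(M)}\|F(x,y)-f(y)\|_{L^2(E\times M)}.
\]

\begin{lemma}
\label{lem:reg}
(a) If $\Psi_z$ is regular on $M$, then
\[
\int_{B/2}|\langle f\circ\Psi_z,f'\rangle|^2dz\le C\|f\|_{-1/2}^2\|f'\|_{-1/2}^2 .
\]
(b) Let $D_1\Subset D_2\Subset D_3$ be concentric closed discs in a chart.
Suppose that $\Psi_z$ is regular on $D_2$ and is the identity outside $D_3$, and that $\Psi'_z$ is regular on $D_3$.
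Then
\[
\osc(F,D_1)^2\le C\int_{B/2}\bigl(\|F\circ\Psi_z-F\|^2+\|F\circ\Psi'_z-F\|^2\bigr)dz .
\]
The constants depend only on the discs and on the bounds in the definition of regularity.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:reg}.
\end{proof}

\subsection{Pulses}

Fix $H_0$ and an integer $r\ge10$, and put $K=r+3$.
A time-dependent Hamiltonian is \emph{admissible} if at each time it lies within distance $3$ of $H_0$ in $C^r(M)$.
Let $\Phi_{t_0,t}$ be its flow.
Adding a Hamiltonian $H'_t$ during $[t_0,t_1]$ replaces $\Phi_{t_0,t_1}$ by
\begin{equation}
\Phi_{t_0,t_1}\circ\Psi,\qquad\text{where $\Psi$ is the flow of $H'_t\circ\Phi_{t_0,t}$ over $[t_0,t_1]$.}
\label{eq:inter}
\end{equation}

A \emph{pulse} at time $t_0$ is the term $H'_t=w(t-t_0)g_z$, $z\in B$.
Here $w\ge0$ is a fixed nonzero bump function of Gevrey class $2$, supported in $[0,t_*]\subset[0,1]$.
If $t_*$ and then $w$ are small, the fields $(\int w)^{-1}(\partial_{z_i}\Psi_z)\circ\Psi_z^{-1}$ are $C^1$-close to $Y_{g_i}$.
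So a pulse inserts a family $\Psi_z$ that is regular on $M$, uniformly over admissible Hamiltonians.
We also take $w$ so small that $\|w(t)g_z\|_{C^r(M)}\le1$.

\section{A Finite-Time Criterion for Mixing}
\label{sec:crit}

In this section we introduce a measure of how well a map mixes, and we show that a random tail makes it almost submultiplicative.

For $j\ge0$, let $G_j$ be the heat operator $e^{4^{-j}\Delta}$ minus the projection onto constants.
Then $0\le G_j\le1$ and $\tr G_j\le C4^j$.
For an area-preserving $\Phi$, with $Uf=f\circ\Phi$, and a positive integer $t$, define
\[
A_{jk}(\Phi)=2^{-j-k}\tr(G_jUG_kU^*)\ge0,\qquad
Q_t(\Phi)=e^{-t}+\sum_{j,k\le Jt}A_{jk}(\Phi).
\]
The integer $J$ is fixed by the next lemma.
If we identify $G_j$ with its kernel, which has mean zero and norm at most $C2^j$ in $L^2(M\times M)$, then
\begin{equation}
A_{jk}(\Phi)=2^{-j-k}\langle G_j,G_k\circ\Phi\rangle_{L^2(M\times M)} .
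\label{eq:twopoint}
\end{equation}

\begin{lemma}
\label{lem:Q}
There are $J$ and $C$ such that the flow $\Phi$ of any admissible Hamiltonian over an integer time $t\ge1$ satisfies:
\begin{enumerate}
\item[(a)] $A_{jk}\le C\min(2^{-|j-k|},Q_t)$ for all $j,k$. Hence $Q_t\le Ct$, and all row and column sums of $(A_{jk})$ are at most $CtQ_t$.
\item[(b)] $\int\|D\Phi\|^{-1}d\mu\le CQ_t$, and $|\langle f\circ\Phi,f'\rangle|\le CQ_t^{1/4}\|f\|_1\|f'\|_1$ for $f,f'$ of mean zero.
\end{enumerate}
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:Q}.
\end{proof}

\begin{lemma}
\label{lem:merge}
Let $\Phi_-$ and $\Phi_+$ be the flows over $[0,t_1]$ and $[t_1,T]$ of a Hamiltonian within distance $2$ of $H_0$ in $C^r(M)$, where $t_1$ and $t_2=T-t_1$ are positive integers.
Let $\Psi_z$ come from a pulse at time $t_1$.
Then
\[
\int_{B/2}\frac{Q_T(\Phi_+\Psi_z\Phi_-)}{Q_{t_1}(\Phi_-)\,Q_{t_2}(\Phi_+\Psi_z)}\,dz\le CT^4 .
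\]
\end{lemma}
\begin{proof}
Let $U_\pm$ be the composition operators of $\Phi_\pm$, and let $(e_a)$ be an orthonormal eigenbasis of $\Delta$.
Put $f_a=U_+G_k^{1/2}e_a$ and $f'_b=U_-^*G_j^{1/2}e_b$.
Then $A_{jk}(\Phi_+\Psi_z\Phi_-)=2^{-j-k}\sum_{a,b}|\langle f_a\circ\Psi_z,f_b'\rangle|^2$.
By Lemma~\ref{lem:reg}(a), its integral over $B/2$ is at most
\[
C\Bigl(2^{-j}\sum_b\|f'_b\|_{-1/2}^2\Bigr)\Bigl(2^{-k}\sum_a\|f_a\|_{-1/2}^2\Bigr).
\]
Comparing eigenvalues gives $\|f\|_{-1/2}^2\le C\sum_i2^{-i}\langle G_if,f\rangle$ for $f$ of mean zero.
So the first bracket is at most $C\sum_iA_{ji}(\Phi_-)\le CTQ_{t_1}(\Phi_-)$.
For every $z'\in B$ we have $\|f_a\|_{-1/2}\le C\|f_a\circ\Psi_{z'}\|_{-1/2}$.
In the same way, therefore, the second bracket is at most $CT\min_{z'}Q_{t_2}(\Phi_+\Psi_{z'})$.
Sum over $j,k\le JT$ and use $e^{-T}\le Q_{t_1}Q_{t_2}$.
\end{proof}

For an integer $T_0$, put $L=T_0^\gamma$ and define the random \emph{tail}
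\begin{gather*}
R(x,\psi)=\sum_{\bl\in\bbZ^2}a_\bl\,(\cos2\pi\bl\cdot\psi+\sin2\pi\bl\cdot\psi)\,g_{\xi_\bl}(x),\\
a_\bl=T_0^{-K}L^{-r-2}\exp\bigl(-(|\bl|/L)^{1/(4\gamma)}\bigr),
\end{gather*}
where the $\xi_\bl$ are independent and uniform in $[-1,1]^d$.
It is smooth, and $\|R\|_{C^r}\le C_0T_0^{-K}$.

\begin{proposition}
\label{prop:crit}
There is $C_*$, depending only on $M,H_0,r$ and $\Omega'$, with the following property.
Let $\Omega$ be rationally independent with first components $\Omega'$.
Let $T_0\ge C_*$, and let $W_0\in C^\infty(M\times\bbT^N)$ satisfy $\|W_0\|_{C^r}\le1$.
Suppose that the flow of $H_0+W_0+R$ satisfies
\begin{equation}
\bbE\int_{\bbT^N}\log Q_{T_0}(\Phi_\theta^{T_0})\,d\theta<-C_*\log T_0 .
\label{eq:crit}
\end{equation}
Then for some value of $R$ this flow is exponentially mixing on slices.
\end{proposition}
\begin{proof}
Put $Z_t(\theta)=\log Q_t(\Phi^t_\theta)$.
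For positive integers $t_1,t_2$ with $T=t_1+t_2\ge T_0$, define the defect
\[
\cE_{t_1,t_2}(\theta)=\bigl(Z_T(\theta)-Z_{t_1}(\theta)-Z_{t_2}(\theta+t_1\Omega)\bigr)_+\le CT .
\]
We first show that, for each $\theta$,
\begin{equation}
\mathbb P\bigl(\cE_{t_1,t_2}(\theta)>C\,e(T)\bigr)\le CT^{-3},\qquad e(T)=\log T+(T/T_0)^{1/2}.
\label{eq:defect}
\end{equation}

Write the points of $\bbT^2$ near $\psi+t_1\Omega'$ as $\psi+(t_1+t)\Omega'+y\Omega'^\perp$.
Set $F=w(t)\chi(y/\rho)$, where $\chi$ is a bump function of Gevrey class $2$ with $\chi(0)=1$, and $\rho=cT^{-\gamma}$.
By \eqref{eq:dio}, during $[0,T]$ the orbit of $\psi$ meets the support of $F$ only at times in $[t_1,t_1+t_*]$.
Adding $Fg_z$ to $R$ thus inserts exactly one pulse.
We have
\[
|\hat F(\bl)|\le Ce^{-c|\rho\bl|^{1/2}},\qquad
(|\bl|/L)^{1/(4\gamma)}\le C(T/T_0)^{1/4}(1+|\rho\bl|^{1/4}),
\]
so $\sum_\bl|\hat F(\bl)|/a_\bl\le\exp(C_1e(T))$.
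Adding $Fg_z$ shifts each $\xi_\bl$ by at most $2|z||\hat F(\bl)|/a_\bl$.
If $|z|\le\varrho:=T^{-3}\exp(-C_1e(T))$, the laws of $R$ and $R+Fg_z$ are therefore within $CT^{-3}$ in total variation.
Take $z$ uniform in this ball and independent of $R$.
By Lemma~\ref{lem:merge} and Markov's inequality, the defect for $R+Fg_z$ exceeds $\log(\varrho^{-d}T^7)$ with probability at most $CT^{-3}$.
This proves \eqref{eq:defect}.

It follows that $\bbE\,\cE_{t_1,t_2}\le Ce(T)$.
By the Borel--Cantelli lemma, for almost every $(R,\theta)$ we also have $\cE_{t_1,t_2}(\theta)\le Ce(t_1+t_2)$ for all but finitely many pairs.

Put $T_k=2^kT_0$ and $\cE_k=\cE_{T_{k-1},T_{k-1}}$.
Cut $[0,t]$ into blocks of distinct lengths $T_k$, in decreasing order, and a remainder shorter than $T_0$.
Joining these pieces from the left takes $O(\log t)$ steps.
Each step has a defect $\cE_{t_1,t_2}(\theta)$ with $t/2\le t_1+t_2\le t$, so their total is $o(t)$.
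Bisecting each block down to length $T_0$ now gives
\[
Z_t(\theta)\le\sum_{0\le i<\lfloor t/T_0\rfloor}Z_{T_0}(\theta+iT_0\Omega)
+\sum_{k\ge1}\ \sum_{0\le i<\lfloor t/T_k\rfloor}\cE_k(\theta+iT_k\Omega)+o(t).
\]
Divide by $t$.
By Birkhoff's theorem, each sum over $i$ then converges almost everywhere.
By the maximal ergodic inequality, the $k$th one exceeds $k^{-2}$ for some $t$ only on a set of $(R,\theta)$ of measure at most $Ck^2e(T_k)/T_k$.
These measures are summable, so almost everywhere we may pass to the limit under the sum over $k$.
Hence
\[
\bbE\int\limsup_{t\to\infty}\frac{Z_t}{t}\,d\theta
\le\frac1{T_0}\,\bbE\int Z_{T_0}\,d\theta+C\sum_{k\ge1}\frac{e(T_k)}{T_k}.
\]
The last term is at most $C\log T_0/T_0$, so the right side is negative if $C_*$ is large.

For some $R$, then, $Q_t(\Phi^t_\theta)$ decays at a fixed exponential rate on a set of $\theta$ of positive measure.
Lemma~\ref{lem:Q}(b) gives \eqref{eq:mix} on that set at integer times.
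Flows over bounded times have bounded derivatives.
So \eqref{eq:mix} extends to all times, and the set of $\theta$ on which it holds is invariant under the linear flow.
By ergodicity, that set has full measure.
\end{proof}

\section{Capture of Orbits by Slow Forcing}
\label{sec:slow}

In this section $H_0$ is a Morse function with distinct critical values.
A component of a level set is then a regular circle, a center, or a figure eight.
A \emph{regular annulus} is a compact annulus made of regular level circles.
Near it there are action-angle variables $(I,\varphi)$, with $\varphi\in\bbT$.

Besides $\psi$, we use two slow phases $s=(s_1,s_2)\in\bbT^2$ with $ds/dt=\epsilon(1,\kappa)$.
A turn of $s_1$ through $[0,1]$ is a \emph{cycle}, and a turn of $s_2$ is a \emph{round}.
The \emph{label} $\hat s=s_2-\kappa s_1$ is constant during a cycle.
We divide the range of $s_2$ into eleven equal \emph{windows}, numbered $0$ to $10$.

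We shall construct $\kappa$ and a function $W_{\rm s}(x,\psi,s)$, as small as we please in $C^r$, neither of which depends on $\epsilon$.
We study the flow of $H_0+W_{\rm s}+R$ as $\epsilon\to0$, where $R(x,t)$ is any smooth disturbance with
\begin{equation}
\|R(\cdot,t)\|_{C^r(M)}\le\epsilon^K .
\label{eq:dist}
\end{equation}

\subsection{Adiabatic Motion}

In each part of the construction there is a frame, possibly rotating, in which the Hamiltonian is $\cH(x,\tau)+R$, with $\tau=s_1$ or $\tau=s_2$.
At any time only boundedly many saddles of these functions $\cH$ are involved.
A solution is \emph{exceptional} if, at some integer time in the round, it lies within $\epsilon^{K-1}$ of one of them.
The exceptional solutions fill an area at most
\begin{equation}
C\epsilon^{2K-3}=C\epsilon^{2r+3}.
\label{eq:exc}
\end{equation}

\begin{lemma}
\label{lem:adia}
Let $\tau$ range over a compact interval.

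(a) While a solution stays in a compact family of regular level circles of $\cH(\cdot,\tau)$, the action of its circle changes by $O(\epsilon)$.

(b) Let $x_*$ be a nondegenerate saddle of $\cH(\cdot,\tau)$ that does not depend on $\tau$, and normalize $\cH(x_*,\tau)=0$.
Suppose that its level component $\Gamma_\tau$ is a figure eight.
Suppose also that $\partial_\tau\cH\le0$ near $\Gamma_\tau$, with strict inequality somewhere on each loop, or that the same holds with the opposite sign.
Then, for small $\eta$, a nonexceptional solution spends a slow time at most $C\eta\log(1/\eta)+o(1)$ in the layer $|\cH|\le\eta$ around $\Gamma_\tau$.
The constant $C$ depends only on $\cH$.
\end{lemma}
\begin{proof}
Let $\epsilon'=d\tau/dt$, a fixed multiple of $\epsilon$.
Part (a) is the classical adiabatic theorem \cite[Chapter 6]{AKN}: the action has a smooth correction of order $\epsilon$ after which its time derivative is $O(\epsilon^2)$.
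The disturbance adds $O(\epsilon^K)$ to this derivative.

For (b), fix a small ball around $x_*$.
Duhamel's formula in the stable and unstable directions shows that a solution which stays in the ball during $[t-T,t+T]$ satisfies
\begin{equation}
|x(t)-x_*|\le C(e^{-cT}+\epsilon^K).
\label{eq:hyp}
\end{equation}
In the layer, a solution alternates between visits to the ball and excursions of bounded duration along a loop.
Each excursion lowers $\cH$ by at least $c\epsilon'$.
Only the disturbance can raise $\cH$, and by $O(\epsilon^{K-1})$ in total.
So for each integer $0\le j\le\eta/\epsilon'$, boundedly many visits have $\min|\cH|\in[j\epsilon',(j+1)\epsilon']$.
By \eqref{eq:hyp}, such a visit lasts at most $C\log(1/(j\epsilon'))$ if $j\ge1$.
If $j=0$, it lasts $O(\log(1/\epsilon))$ because the solution is nonexceptional.
Sum over $j$ and multiply by $\epsilon'$.
\end{proof}

Consider a sequence of nonexceptional solutions with $\epsilon\to0$ whose labels converge.
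The values of $\cH$ along them are uniformly Lipschitz in $\tau$.
Along a subsequence, the level components that carry them converge to a path of level components, which we call a \emph{limit orbit}.
By the lemma, a limit orbit keeps its action while it is regular.
In particular, it cannot leave a center that remains nondegenerate.
In the situation of (b), it crosses the figure eight instantly, in the direction given by the sign of $\partial_\tau\cH$.

\subsection{Leaving the Singular Levels}

\begin{lemma}
\label{lem:sing}
In window $5$ one can deform $H_0$ into an autonomous $H_1$, by an arbitrarily $C^r$-small function of $(x,\psi,s_2)$, so that the following holds.
Each center and each figure eight of $H_0$ has an open neighborhood such that all limit orbits starting in its closure end in the interior of a single regular annulus of $H_1$.
These annuli are disjoint, and none of these objects depends on $\kappa$.
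\end{lemma}
\begin{proof}
We work in disjoint invariant neighborhoods of the singular components.

Since $M$ is orientable, the levels near a figure eight are connected on one side of it.
By symmetry, suppose this is the lower side.
Let $0\le\chi\le1$ be a bump function with small support that equals $1$ near the saddle.
Add $\eta_0\sigma(s_2)\chi$, where $\eta_0>0$ is small and $\sigma$ increases from $0$ to $1$.
After subtracting the value at the saddle, we have $\partial_\tau\cH=-\eta_0\sigma'(1-\chi)$.
Apply Lemma~\ref{lem:adia}(b) on an interval where $\sigma'>0$.
For small $\eta$, a limit orbit that starts in the layer $|\cH|\le\eta$ ends in $-\eta_0-\eta\le\cH\le-\eta$.
This is a regular annulus, which we enlarge slightly.

Near a center there are symplectic coordinates $(p,q)$ in which $H_0=h(I)$, with $I=\pi(p^2+q^2)$ and $h$ smooth \cite{CV}.
All terms added below are cut off at a fixed distance.
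First add a small quadratic polynomial in $I$, so that the new $h$ has $h'(0)=\nu\in\cN$ and $h''(0)\ne0$.
By symmetry, suppose $h''(0)>0$.
In the frame rotating with $\psi_\nu$, use
\[
\cH=h(I)-\nu I+bI-aq .
\]
With $0<a_*\ll b_*\ll1$, let $(b,a)$ follow the path
\[
(0,0)\to(b_*,0)\to(b_*,a_*)\to(-b_*,a_*)\to(-b_*,0)\to(0,0).
\]
Finally remove the quadratic polynomial.

When $a=0$, limit orbits conserve $I$.
When $a>0$, the equation $2\pi q\,(h'(\pi q^2)-\nu+b)=a$ has a unique small positive root.
It gives a nondegenerate minimum of $\cH$, because $h'-\nu+b>0$ and $h''>0$ there.
On the second and third legs this minimum moves continuously from the center to near the circle $I=I_*>0$ on which $h'=\nu+b_*$.
Limit orbits that start close to the center follow it.
On the fourth leg $\cH$ changes by $O(a_*)$.
So they end in the regular annulus $|I-I_*|\le C\sqrt{a_*}$.
\end{proof}

We keep $H_1$ as the underlying Hamiltonian in windows $6$ to $9$, and return to $H_0$ in window $10$.

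\subsection{Islands with a Rigid Core}

Consider a Hamiltonian $h(I)$ with $h''>0$; the case $h''<0$ is symmetric.
We use the frequency $\omega=h'(I)$ as a coordinate.
Add $bI$, take $\nu\in\cN$, and let $I_0$ be the action with frequency $\omega_0=\nu-b$.
In the rotating angle $\phi=\varphi-\psi_\nu$, the Hamiltonian is, up to a constant,
\[
h(I)-h(I_0)-\omega_0(I-I_0)=\tfrac12p(I)^2,
\]
where $p$ is smooth and increasing.
The pair $p$, $q=\phi/p'(I)$ is symplectic on $|\phi|<1/2$.

Fix an even smooth function $v$ on $\bbT$ that equals $\phi^2/2$ for $|\phi|\le0.49$.
We require that its only other critical point be a nondegenerate maximum at $1/2$, with $v(1/2)\le1/8$.
Let $V(I,\phi)$ be $v(\phi)/p'(I)^2$ for $|\phi|\le0.49$ and $v(\phi)/p'(I_0)^2$ near $\phi=1/2$, the two being joined by a fixed cutoff in $\phi$.

An \emph{island} centered at $\omega_0$ is the term $a(s_1)V$, cut off at a fixed distance from $\omega_0$.
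Near $I_0$ it gives
\[
\cH=\tfrac12p^2+a(s_1)V .
\]
During the cycle, $a$ rises from $0$ with positive derivative, stays at a value $a_*\le\varpi^2$ on a \emph{holding interval}, and falls to $0$ with negative derivative.
Here $\ell$ is a small parameter, and $\varpi\in[\ell,1.01\ell]\cap2\pi\cN$.
The island is \emph{full} if $a_*=\varpi^2$.

Let $D_1,\dots,D_4$ be the discs
\[
p^2+\varpi^2q^2\le\varpi^2\rho^2/h''(I_0),\qquad \rho=0.45,\ 0.46,\ 0.47,\ 0.48 .
\]
On the holding interval of a full island, $\cH=(p^2+\varpi^2q^2)/2$ near $D_4$.
These discs therefore rotate rigidly, and their frequency $\varpi/2\pi$ belongs to $\cN$.
A limit orbit is \emph{captured} if it lies in the interior of $D_1$ during this interval.

\begin{lemma}
\label{lem:island}
For small $\ell$, limit orbits behave as follows over the cycle.
\begin{enumerate}
\item[(a)] If $|\omega-\omega_0|\ge0.41\ell$, then $\omega$ is unchanged. In every case $|\omega-\omega_0|$ changes by $O(\ell^2)$.
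\item[(b)] If the island is full and initially $|\omega-\omega_0|\le0.31\ell$, then the orbit is captured.
\end{enumerate}
\end{lemma}
\begin{proof}
In the variable $y=(\omega-\omega_0)/\sqrt a$, the function $h''(I_0)\cH/a$ equals $y^2/2+v(\phi)+O(\sqrt a)$ on bounded sets, together with its derivatives.
So for small $a>0$ there is one center, and there is one saddle, fixed at $(I_0,1/2)$.
Near $I=I_0$, the function $V$ is at most its value at the saddle, with equality only for $\phi=1/2$.
Lemma~\ref{lem:adia}(b) therefore applies on compact intervals where $a'\ne0$.

Let $S_+(a)$ and $S_-(a)$ be the areas between the circle $I=I_0$ and the upper and lower separatrices.
They increase strictly with $a$, and
\begin{equation}
h''(I_0)S_\pm(a)=c_v\sqrt a+O(a),\qquad c_v=\int_\bbT\sqrt{2(v(\tfrac12)-v)}\,d\phi<0.4 .
\label{eq:areas}
\end{equation}

Take a limit orbit with initial action $I>I_0$; the case $I<I_0$ is the same.
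If $I-I_0>S_+(a_*)$, it stays regular and returns to $I$.
Otherwise it meets the separatrix at the value $a_1$ with $S_+(a_1)=I-I_0$.
From then on it encloses the area $S_+(a_1)+S_-(a_1)$, until $a$ falls below $a_1$.
It then leaves on one side or the other, and ends with action $I_0+S_+(a_1)$ or $I_0-S_-(a_1)$.

If initially $I=I_0$, then $\cH=O(a)$ while $a$ rises.
Starting the above description at an arbitrarily small value of $a$ shows that the orbit stays at the center of the island and ends at $I_0$.

Part (a) now follows from \eqref{eq:areas}.
In (b), the area enclosed during the holding interval, measured in the variables $(y,\phi)$, is at most $0.62+O(\ell)$.
The area of $D_1$ is $\pi(0.45)^2+O(\ell)>0.63$.
\end{proof}

\subsection{Sweeping the Regular Annuli}

An island is narrow, so many are needed.
Programming them one at a time would make the derivatives of $W_{\rm s}$ in $s$ large.
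Instead we repeat one island in every cycle and let the label move its center.

For windows $1$ to $4$, take disjoint regular annuli of $H_0$ whose interiors, together with the neighborhoods in Lemma~\ref{lem:sing}, cover $M$.
For windows $6$ to $9$, take the annuli of $H_1$ given by that lemma.
We call all of these \emph{targets}.

Near a target, write the underlying Hamiltonian as $h_1(I)$.
Put $h_2=h_1+\eta I^2$, where $\eta\ne0$ is small and the added term is cut off at a fixed distance.
The functions $h_1''$ and $h_2''$ have no common zero near the target.
For each $i=1,2$ we can thus choose finitely many disjoint regular annuli on which $h_i''\ne0$, so that the interiors of all of them cover the target.
We call them \emph{strips}.
The strips of $h_1$ are treated in the first two of the four windows, and those of $h_2$ in the last two.
We describe one strip, with $h=h_i$ and $\omega=h'(I)$.

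Choose a small positive $\nu_0\in\cN$ and then a large integer $n$, the same for all strips.
Put
\[
\ell=\frac{\nu_0}{n},\qquad\kappa=\frac1{100\sqrt2\,n},\qquad
b(\hat s)=\begin{cases}\ell\hat s/\kappa&\text{in the first window,}\\ \ell\hat s/\kappa+\ell/2&\text{in the second.}\end{cases}
\]
Each cycle has three steps.
\begin{enumerate}
\item Turn on $h_i-h_1+b(\hat s)I$, with the last term cut off outside a fixed neighborhood of the strip.
\item Turn on and off one island for each $\nu\in\nu_0\bbZ$ within $200\nu_0$ of the frequencies of the strip. Each is cut off outside $|\omega-\omega_0|\le\nu_0/3$, so their supports are disjoint.
\item Turn off the term added in the first step.
\end{enumerate}
We multiply these terms by cutoff functions of $\hat s$ supported inside the window.
The cutoff for the islands equals $1$ near the middle third of the window, and the other cutoff equals $1$ on its support.

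This completes the definition of $W_{\rm s}$, which vanishes in window $0$.
The new terms vanish near $s_1=0$ and $s_1=1$, so they are smooth on the torus.
Since $\ell/\kappa=100\sqrt2\,\nu_0$, their $C^r$ norm is $O(\eta)+O(\nu_0)+O(\ell^2)$, where each constant depends only on earlier choices.
Thus $W_{\rm s}$ can be made arbitrarily small in $C^r$.

\begin{lemma}
\label{lem:sweep}
Let $n$ be large.
Over each of these windows, the action of a limit orbit changes by $O(\ell)$.
At the time between its two windows, a strip is covered by finitely many open rings, each with the following property.
All limit orbits in the closure of the ring are captured, earlier or later, by one and the same island, whose label is interior to the middle third of its window.
\end{lemma}
\begin{proof}
Within a round, the label increases by $\kappa$ from one cycle to the next.
So the centers $\nu-b$ in the first window lie in one coset $\Lambda$ of $\ell\bbZ$, and those in the second lie in $\Lambda+\ell/2$.
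Each point is used a number of times that is bounded independently of $n$.
By Lemma~\ref{lem:island}(a), an orbit is affected in a given window only by the nearest center, and its distance to that center changes by $O(\ell^2)$.
This gives the first claim.

Over the middle third of a window, $b$ varies by more than $4\nu_0$.
Hence each $\omega_0\in\Lambda\cup(\Lambda+\ell/2)$ within $\ell$ of the strip is the center of a full island with label interior to a middle third.
The rings $|\omega-\omega_0|<0.3\ell$ cover the strip.
An orbit in the closure of such a ring has $|\omega-\omega_0|\le0.3\ell+O(\ell^2)$ when that island appears, so Lemma~\ref{lem:island}(b) applies.
\end{proof}

We fix $n$ so large that the interiors of the strips still cover the targets after the strips are shrunk by these changes of order $\ell$.

\section{Mixing near Autonomous Flows}
\label{sec:proof}

\subsection{Random Controls}

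Put $m=\lceil\log^2\epsilon\rceil$ and $T_0=\lceil m/\epsilon\rceil$.
A time interval of length $T_0$ meets at most $m+2$ cycles.
Their labels are $c/m$-separated, because $\kappa$ is a quadratic irrational.
Take a partition of unity $(\chi_a)$ on the circle with supports shorter than $c/m$, at most two overlapping at any point, and $\|\chi_a\|_{C^r}\le Cm^r$.

Each control below has its own parameter
\[
z(\hat s)=\sum_a\chi_a(\hat s)\zeta_a ,
\]
where the sum is over the supports that meet the middle third of its window.
All the $\zeta_a$ are independent.
Each is $0$ with probability $1/2$ and otherwise uniform in $B$.
The parameters met during a time $T_0$ are then independent, and each vanishes with probability at least $1/4$.
For labels in the middle third, the law of $z$ dominates a fixed multiple of Lebesgue measure on $B/2$.

There are two kinds of control.
\begin{enumerate}
\item In window $0$ we use the weak pulse $\epsilon^{r+1}w(s_1/\epsilon)g_z(x)$.
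\item In each full island we use coordinates $\tilde x$ on $D_4$ that rotate with the phase $\psi_{\varpi/2\pi}$, so that the undisturbed motion is at rest.
On the two halves of the holding interval we add $\epsilon w_i(s_1)\chi^{(i)}(\tilde x)g_z(\tilde x)$, for $i=2,3$.
Here $g_z$ is the general cubic polynomial in $\tilde x$, and $w_i$ is a bump function with small positive integral.
The cutoff $\chi^{(i)}$ equals $1$ near $D_i$ and is supported in the interior of $D_{i+1}$.
\end{enumerate}
The sum $W_{\rm c}(x,\psi,s)$ of all controls is smooth, and $\|W_{\rm c}\|_{C^r}\le C\epsilon m^r\to0$.

During a holding interval, the disturbed flow on $D_4$ is $O(\epsilon^{K-1})$-close to the identity in the coordinates $\tilde x$, in the $C^{r-1}$ norm.
So the maps that the second kind of control inserts in \eqref{eq:inter} are close to the time-one maps of $(\int w_i)\chi^{(i)}g_z$.
For small $\epsilon$ they satisfy the hypotheses of Lemma~\ref{lem:reg}(b), with constants independent of $\epsilon$.

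\begin{proposition}
\label{prop:gap}
There is $c>0$ such that the following holds for all small $\epsilon$, all initial phases and every fixed $R$ satisfying \eqref{eq:dist}.
The random flow $\Phi$ of $H_0+W_{\rm s}+W_{\rm c}+R$ over one round satisfies
\[
\|\bbE\,F\circ\Phi\|\le(1-c)\|F\|
\]
for all $F\in L^2(M\times M)$ of mean zero.
\end{proposition}
\begin{proof}
Let $\Phi^0$ be the flow without controls.
By \eqref{eq:inter}, $\Phi=\Phi^0\circ\tilde\Psi_P\circ\dots\circ\tilde\Psi_1$, where $P$ is bounded.
The $\tilde\Psi_j$ are the maps inserted by the controls, conjugated back to the start of the round by the uncontrolled flow.
They are independent, and simultaneous controls have disjoint supports.

If $\tilde\Psi_j'$ is an independent copy of $\tilde\Psi_j$, then
\[
\|F\|^2-\|\bbE F\circ\tilde\Psi_j\|^2
=\tfrac12\bbE\|F\circ\tilde\Psi_j-F\circ\tilde\Psi'_j\|^2
\ge\tfrac18\bbE\|F\circ\tilde\Psi_j-F\|^2,
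\]
since $\tilde\Psi'_j$ is the identity with probability at least $1/4$.

Suppose that the proposition fails.
Apply this inequality for $j=P,\dots,1$ in turn.
We obtain a sequence $\epsilon\to0$, with phases, disturbances and functions $F$ of mean zero and norm one, along which
\begin{equation}
\bbE\|F\circ\tilde\Psi_j-F\|^2\to0\qquad\text{for every }j.
\label{eq:inv}
\end{equation}
We may assume that the labels converge.
Let $F^\tau$ be $F$ transported to the slow time $\tau$ by the uncontrolled flow.

We first show that the exceptional set $Z$ is negligible for $F$.
Work at the time $\tau$ of a weak pulse whose label is in the middle third of window $0$, and put $u(x)=\|F^\tau(x,\cdot)\|_{L^2}$.
The pulse inserts $\Psi_{\epsilon^{r+1}z}$, where $\Psi$ is regular on $M$.
By \eqref{eq:inv} and the triangle inequality,
$\int_{B/2}\|u\circ\Psi_{\epsilon^{r+1}z}-u\|^2dz\to0$.
For $z$ uniform in $B/2$, the point $\Psi_{\epsilon^{r+1}z}(x)$ has density at most $C\epsilon^{-2r-2}$.
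With \eqref{eq:exc}, this gives
\begin{equation}
\|F\|^2_{L^2(Z\times M)}\le o(1)+C\epsilon^{-2r-2}\mu(Z)\to0 .
\label{eq:negl}
\end{equation}

Call a set $E$ \emph{flat} at time $\tau$ if $\osc(F^\tau,E)\to0$.
We use three facts.
\begin{enumerate}
\item[(F1)] If two open sets are flat at the same time and intersect, their union is flat.
\item[(F2)] Let $E$ be open. Suppose that all limit orbits that lie in its closure at time $\tau$ lie in the interior of $E'$ at time $\tau'$. If $E'$ is flat at $\tau'$, then $E$ is flat at $\tau$.
\item[(F3)] If an island has its label interior to a middle third, its disc $D_1$ is flat at the start of the holding interval.
\end{enumerate}
For (F1), compare the two approximating functions of $y$ on the intersection.
For (F2), compactness shows that eventually all nonexceptional solutions in $E$ pass through $E'$, and \eqref{eq:negl} disposes of the others.
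Fact (F3) follows from \eqref{eq:inv} and Lemma~\ref{lem:reg}(b).

By (F2) and (F3), the rings in Lemma~\ref{lem:sweep} are flat.
By (F1), each strip is flat at the time between its two windows.
Actions change only by $O(\ell)$, so (F2) and (F1) show that each target is flat both at the start and at the end of its four windows.

Now look at the start of window $5$.
The targets of $H_0$ are flat at that time.
So are the neighborhoods in Lemma~\ref{lem:sing}, by (F2), because each is carried into a single target of $H_1$.
The interiors of these sets cover the connected surface $M$, so $\osc(F,M)\to0$.
The same argument applies with $x$ and $y$ exchanged.
Hence $F$ approaches its mean, which is zero.
This contradicts $\|F\|=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a Morse function $H_0$ with distinct critical values, $r\ge10$ and $\delta\in(0,1)$.
Let $O(H_0,r,\delta)$ be the set of $(\Omega_3,\dots,\Omega_N)$ for which \eqref{eq:crit} holds for some $T_0\ge C_*$ and some smooth $W_0$ with $\|W_0\|_{C^r}+C_0T_0^{-K}<\delta$.
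The left side of \eqref{eq:crit} is continuous in $\Omega$, so this set is open.

To show that it is dense, fix $\nu_3,\nu_4\in\cN$ and any $\Omega_5,\dots,\Omega_N$.
Put
\[
s_1=\theta_3-\psi_{\nu_3},\qquad s_2=\theta_4-\psi_{\nu_4}.
\]
This change of variables affects $C^r$ norms by a fixed factor.
Construct $\kappa$ and $W_{\rm s}$ with $\|W_{\rm s}\|_{C^r}<\delta/2$ in the variables $(x,\theta)$, and take
\[
\Omega_3=\nu_3+\epsilon,\qquad\Omega_4=\nu_4+\kappa\epsilon .
\]
For small $\epsilon$ and $T_0=\lceil m/\epsilon\rceil$, every value of the tail satisfies \eqref{eq:dist}.

The interval $[0,T_0]$ contains at least $\kappa m-2$ complete rounds, whose controls are independent.
Averaging over the incomplete rounds does not increase $L^2$ norms.
By Proposition~\ref{prop:gap} and \eqref{eq:twopoint}, the mean of $A_{jk}(\Phi_\theta^{T_0})$ over the controls is at most $Ce^{-cm}$, for all $j,k,\theta$ and $R$.
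By Jensen's inequality, the mean of $\log Q_{T_0}$ over the controls is at most $C\log T_0-cm$.
This is less than $-C_*\log T_0$ for small $\epsilon$, because $m\ge\log^2\epsilon$ while $\log T_0=O(\log(1/\epsilon))$.
So \eqref{eq:crit} holds with $W_0=W_{\rm s}+W_{\rm c}$ for some value of the controls.
Since $\epsilon$ is arbitrarily small and $\cN$ is dense, $O(H_0,r,\delta)$ is dense.

Let $H_0$ run over a countable $C^\infty$-dense family of such Morse functions, $r$ over the integers $r\ge10$, and $\delta$ over $1/2,1/3,\dots$.
Let $\mathcal R$ be the intersection of the sets $O(H_0,r,\delta)$, with the countably many hyperplanes of rational dependence removed.
It is a dense $G_\delta$ set.
Proposition~\ref{prop:crit} gives the theorem for the chosen Morse functions.
A general $H_0$ is handled by absorbing into $W$ its difference from a nearby member of the family.
\qed

\section{Example Studies}
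\label{sec:ex}

\subsection{Integrable Systems with Twist}

Let $M$ be the sphere and $H_0=I^2/2$, where $I$ is the height function, normalized to be an action variable.
This flow has nonzero twist, and its ergodic partition consists of circles.
For a Diophantine $\Omega$, most of the circles give invariant tori of any sufficiently weakly forced system.
For $\Omega\in\{\Omega'\}\times\mathcal R$, arbitrarily weak forcings leave no invariant set of intermediate measure.
In particular, $\mathcal R$ must have Lebesgue measure zero.

Ergodicity extends to separable systems with any number of degrees of freedom.
Let $H_0=\sum_iH_i(x_i)$ on a finite product of closed connected surfaces, and force each factor as in Theorem~\ref{thm:main}, with the same $\Omega$.
On each slice, correlations of product functions factor.
The proof of Corollary~\ref{cor:erg}(i) then shows that the forced product flow is ergodic.

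\subsection{The Swing Equation of a Power Grid}

When no modes are excited, the grid model of \cite{SM} is a pendulum with constant torque.
We force it as follows:
\begin{equation}
\frac{d\delta}{dt}=\omega+\frac{\partial W}{\partial\omega},\qquad
\frac{d\omega}{dt}=p_{\rm m}-b\sin\delta-\frac{\partial W}{\partial\delta},\qquad
\frac{d\theta}{dt}=\Omega .
\label{eq:swing}
\end{equation}
In this subsection $\delta\in\bbR/2\pi\bbZ$ is the rotor angle, $\omega$ is the deviation of its speed, and $0<p_{\rm m}<b$ are constants.
For $W=0$, the solutions that are bounded for all time fill a closed well, bounded by a homoclinic loop.
This is the stability region of the unforced model.

\begin{theorem}
\label{thm:swing}
Let $N\ge4$, and let $\Omega$ be a frequency vector given by Theorem~\ref{thm:main} for the sphere.
There are smooth functions $W_k(\delta,\omega,\theta)$, with a common compact support and tending to zero in $C^\infty$, with the following property.
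For each $k$ and every initial phase, almost every solution of \eqref{eq:swing} with $W=W_k$ satisfies $\omega(t)\to+\infty$.
\end{theorem}
\begin{proof}
Let $D$ be a closed disc in the cylinder that contains the well in its interior.
Near $D$, the Hamiltonian $\omega^2/2-p_{\rm m}\delta-b\cos\delta$ is single-valued.
Embed a neighborhood of $D$ in a sphere, preserving area, and extend the Hamiltonian smoothly.
After normalizing the area, Theorem~\ref{thm:main} gives forcings that tend to zero in $C^\infty$.
Multiply them by a fixed cutoff equal to $1$ near $D$, and call the results $W_k$.

Choose $\omega_*>0$ so that the supports lie in $\omega^2<\omega_*^2-4b$.
Outside the supports, the derivative of $\omega^2/2-b\cos\delta$ along a solution is $p_{\rm m}\omega$.
So a solution that reaches $\omega>\omega_*$ has $\omega\to+\infty$, and every other solution is bounded in forward time.
Likewise, a solution that is bounded for all time has $|\omega|\le\omega_*$.

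For large $k$, every solution that is bounded for all time lies in the interior of $D$.
Otherwise a limit of such solutions would be a bounded unforced solution outside the well.
Discard the other $k$.
By considering its limit set, we see that every forward-bounded solution stays in $D$ from some integer time on.
From that time on it also solves the system on the sphere.
Apply Corollary~\ref{cor:erg}(iii) to a nonzero continuous $f\ge0$ that vanishes on $D$.
It shows that such solutions form a null set in every slice.
\end{proof}

\section{Conclusions}
\label{sec:concl}

With four or more frequencies, rational independence gives no protection to the invariant sets of a Hamiltonian flow on a closed surface.
For the frequency vectors of Theorem~\ref{thm:main}, an arbitrarily $C^\infty$-small forcing can make the time-averages constant on every slice, and can leave the swing equation with a stability region of zero area.
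Any general guarantee that such a region survives weak forcing must therefore involve the arithmetic of the frequencies.

Our forcings are specially constructed and depend on the state.
We have not shown that ergodicity is generic among small forcings, nor that it occurs for the particular modal forcing of \cite{SM}.
The cases $N=2,3$ and smallness in an analytic norm are also not covered.

\appendix

\section{Proof of Lemma~\ref{lem:reg}}
\label{app:reg}

Both parts use the same observation.
For nearby points, write $y=x+\rho v$ in a chart, with $|v|$ comparable to $1$, and consider the map
\begin{equation}
z\longmapsto\bigl(\Psi_z(x),\ \rho^{-1}(\Psi_z(x+\rho v)-\Psi_z(x))\bigr).
\label{eq:blow}
\end{equation}
It is bounded in $C^5$ as a function of $(z,x,v)$, uniformly in $\rho$.
When $x$ and $y$ lie in the set where the family is regular, its $z$-derivative has a uniformly bounded right inverse.
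For points at a fixed distance, the same is true of $z\mapsto(\Psi_zx,\Psi_zy)$.

(a) We may take $f$ and $f'$ smooth and real.
Let $\chi\ge0$ be smooth, supported inside $B$, and at least $1$ on $B/2$.
For $x\ne y$, the image of $\chi\,dz$ under $z\mapsto(\Psi_zx,\Psi_zy)$ has a density $P(x,y;x',y')$.
A smooth dyadic partition of unity in $|x-y|$ gives $P=\sum_{i\ge0}P_i$, where $P_i$ is supported in $|x-y|+|x'-y'|\le C2^{-i}$.

Apply the implicit function theorem to \eqref{eq:blow}, with $\rho=2^{-i}$, on boundedly many small balls in $z$.
The image of $\chi\,dz$ under that map has a density that is bounded in $C^4$ in all its variables.
Undoing the scaling, the derivatives of $P_i$ of order $k\le4$ are at most $C4^i2^{ki}$.

Regard $P_i$ as the kernel of an operator on $M\times M$ that links $(x,x')$ to $(y,y')$.
With $F(x,x')=f'(x)f(x')$, we have
\[
\int\chi(z)\,|\langle f\circ\Psi_z,f'\rangle|^2dz=\sum_i\langle P_iF,F\rangle .
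\]
Let $\mathcal D_i=1-4^{-i}\Delta_{M\times M}$.
The kernel of $\mathcal D_iP_i\mathcal D_i$ is $O(4^i)$, and it is supported within distance $C2^{-i}$ of the diagonal.
Since $M\times M$ has dimension four, Schur's test bounds the norm of this operator by $C4^{-i}$.
The sum is thus at most $C\sum_i4^{-i}\|\mathcal D_i^{-1}F\|^2$.
For eigenvalues $\lambda,\lambda'$ of $-\Delta$,
\[
\sum_{i\ge0}\frac{4^{-i}}{(1+4^{-i}(\lambda+\lambda'))^{2}}\le\frac{C}{1+\lambda+\lambda'}\le\frac{C}{(1+\lambda)^{1/2}(1+\lambda')^{1/2}} .
\]
Expanding $F$ in eigenfunctions proves (a).

(b) We need the weighted Poincar\'e inequality
\begin{equation}
\inf_{c}\int_{D_1}|f-c|^2dx\le C\int_{D_2}|x-y|^2|\nabla f(x)|^2dx ,
\label{eq:hardy}
\end{equation}
uniformly in $y$.
To prove it, choose a disc between $D_1$ and $D_2$ whose boundary is at a definite distance from $y$.
If $y$ lies outside this disc, use the usual Poincar\'e inequality.
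Otherwise use it on the disc with a small fixed ball around $y$ removed.
In that ball, apply Hardy's inequality $\|u\|\le\||x-y|\nabla u\|$ to a cutoff $u$ of $f-c$.
Hardy's inequality follows from $\int u^2=-\int u\,(x-y)\cdot\nabla u$ in the plane.

We may take $F$ smooth.
Let $\chi$ now be a smooth probability density supported inside $B/2$.
For $y\in D_3$, put
\[
\bar F(x,y)=\int\chi(z)\,F\circ\Psi'_z\,dz,\qquad
N_F(x,y)=\int_{B/2}|F\circ\Psi'_z-F|\,dz .
\]
Then $|\bar F-F|\le CN_F$.
Let $x\in D_2\setminus\{y\}$, and let $a\in T_xM$ have length $|x-y|$.
By the observation on \eqref{eq:blow}, the solution $X(z)$ of least norm of
\[
\partial_z\Psi'_z(x)X=D\Psi'_z(x)a,\qquad\partial_z\Psi'_z(y)X=0
\]
is bounded in $C^1$ as a function of $z$.
Integrating by parts gives
\[
\nabla_x\bar F\cdot a=\int\chi\,X\cdot\nabla_z(F\circ\Psi'_z-F)\,dz=-\int\operatorname{div}(\chi X)\,(F\circ\Psi'_z-F)\,dz .
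\]
Thus $|x-y||\nabla_x\bar F|\le CN_F$.
For $y\notin D_3$, use $\Psi_z$ in place of $\Psi'_z$.
The second equation for $X$ then holds automatically, because $\Psi_z(y)=y$.
Apply \eqref{eq:hardy} to $\bar F(\cdot,y)$ and integrate over $y$.
\qed

\section{Proof of Lemma~\ref{lem:Q}}
\label{app:Q}

Since $0\le G_j\le1$, we have $\tr(G_jUG_kU^*)\le C4^{\min(j,k)}$.
Hence $A_{jk}\le C2^{-|j-k|}$.

Let $\mathsf p_j$ be the kernel of $e^{4^{-j}\Delta}$.
It satisfies the Gaussian bounds \cite{LY}
\[
C^{-1}4^je^{-C4^j\operatorname{dist}(x,y)^2}\le\mathsf p_j(x,y)\le C4^je^{-4^j\operatorname{dist}(x,y)^2/C}.
\]
By \eqref{eq:twopoint},
\[
A_{jk}+2^{-j-k}=2^{-j-k}\iint\mathsf p_j(x,y)\,\mathsf p_k(\Phi x,\Phi y)\,d\mu\,d\mu .
\]
The maps $\Phi^{\pm1}$ have $C^2$ norm at most $e^{Ct}$.
So for a suitable $C'$ and $|v|\le\rho:=e^{-C't}$, the distance from $\Phi x$ to $\Phi(\exp_xv)$ is within a factor $2$ of $|D\Phi(x)v|$.

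Let $j\ge J_0t$, where $J_0\ge2$ is a large integer.
Pairs at distance more than $\rho$ contribute at most $C2^{-j-k}$, because $\mathsf p_j\le C$ there and $\mathsf p_k$ has integral one.
For the other pairs, use the Gaussian bounds and integrate over $v\in T_xM$.
For the lower bound, note that at least half of the Gaussian mass lies in $|v|\le\rho$.
This gives
\begin{gather}
cB_{j-k}-2^{-j-k}\le A_{jk}\le C(B_{j-k}+2^{-j-k}),
\label{eq:lin}\\
B_i=\int_M\det\bigl(2^i+2^{-i}D\Phi^\top D\Phi\bigr)^{-1/2}d\mu .\nonumber
\end{gather}

Take $J=J_0+2$ and $j_0=J_0t$.
If $|j-k|\ge2t$, then $A_{jk}\le Ce^{-t}$.
If $|j-k|<2t$ and $j\le j_0$, then $A_{jk}$ is a term of $Q_t$.
If $|j-k|<2t$ and $j>j_0$, then \eqref{eq:lin} gives $A_{jk}\le C(A_{j_0,\,j_0+k-j}+e^{-t})\le CQ_t$.
So $A_{jk}\le CQ_t$ in all cases.
Splitting a row or column at $|j-k|=2t$ bounds its sum by $CtQ_t$, and $Q_t\le Ct$ follows from $A_{jk}\le C2^{-|j-k|}$.
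This proves (a).

Letting $j=k\to\infty$ in \eqref{eq:lin} gives $B_0\le CQ_t$.
Since $\det D\Phi=1$,
\[
B_0=\int_M\bigl(\|D\Phi\|+\|D\Phi\|^{-1}\bigr)^{-1}d\mu\ge\tfrac12\int_M\|D\Phi\|^{-1}d\mu .
\]
Finally, the operator $G_j^{1/2}UG_j^{1/2}$ has norm at most $2^jA_{jj}^{1/2}$, and $\|f-G_j^{1/2}f\|\le2^{-j}\|f\|_1$ for $f$ of mean zero.
Therefore
\[
|\langle f\circ\Phi,f'\rangle|\le C\bigl(2^jQ_t^{1/2}+2^{-j}\bigr)\|f\|_1\|f'\|_1 .
\]
If $Q_t\le1$, choose $2^{-j}$ comparable to $Q_t^{1/4}$.
If $Q_t>1$, the bound in (b) is trivial.
\qed

\end{document}
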